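# Locally parametric density estimators as corrected kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort and Jones found that a density estimator obtained by fitting $p$ parameters locally behaves like a kernel estimator whose kernel depends on $p$ but not on the model. This note gives a short proof for all $p$ at once. A linear recombination of the estimating equations shows that the estimator is exactly a kernel estimator minus the bias this would have under the fitted model. The bias formula and limiting normality then follow without inverting an information matrix or solving for expansion coefficients. A parity argument gives the actual mean and variance, including the $n^{-1}$ term of the variance.

**Key words:** *bias, density estimation, equivalent kernel, local likelihood, Wronskian*

## 1. Introduction and summary

Suppose $X_1,\dots,X_n$ is a random sample from a density $f$, with distribution function $F$ and empirical distribution function $F_n$. The kernel estimator $\tilde f(x)=\int K_h(t-x)\,dF_n(t)$, where $K_h(t)=h^{-1}K(t/h)$, is easy to analyse because it is an average. The estimator of Hjort and Jones (1996), henceforth HJ, is defined implicitly. Given a model $f(t,\theta)$ with $p$ parameters and a vector $v$ of $p$ weight functions, it is $\hat f(x)=f(x,\hat\theta)$, where $\hat\theta$ solves

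$$\int K_h(t-x)\,v(t,\theta)\{dF_n(t)-f(t,\theta)\,dt\}=0. \tag{1.1}$$

The point $x$ is fixed, and $v$ may depend on it. Local likelihood is the case where $v$ is the score function.

The main result of HJ gives the bias, variance and limit distribution of $\hat f(x)$ as $h\to0$. The proof here rests on one observation. Some linear combination of the functions $K(z)v_j(x+hz,\hat\theta)$ is a kernel $L_0$ that integrates to one and annihilates $z,\dots,z^{p-1}$. The same combination of the equations (1.1) reads

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nL_0\Big(\frac{X_i-x}{h}\Big)-\int L_0(z)\{f(x+hz,\hat\theta)-f(x,\hat\theta)\}\,dz. \tag{1.2}$$

The first term is a kernel estimator and accounts for the variance. The second is $O(h^p)$ and removes the model's share of the bias.

Section 2 constructs the kernels. Section 3 derives the asymptotic bias and limiting normality, and Section 4 passes to actual moments. Special cases are in Section 5. Section 6 examines the conditions and treats unbounded kernels and boundaries, and Section 7 concludes.

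**1.1. The result.** Index vectors by $0,\dots,p-1$ and put

$$P(z)=(1,z,\dots,z^{p-1})^T,\qquad N(z)=K(z)\Big(\int KPP^T\Big)^{-1}P(z),\qquad K^*=N_0 .$$

For symmetric $K$, the function $N_j$ has the parity of $j$. Let $q$ be the smallest even integer with $q\ge p$. Then $\int K^*=1$, and $\int z^jK^*=0$ for $0<j<q$. Write

$$\kappa=\int z^qK^*(z)\,dz,\qquad \tau^2=\int K^*(z)^2\,dz .$$

The conditions concern an interior parameter value $\theta^*$.

* **(A)** $K$ is a bounded symmetric density on $[-1,1]$. The density $f$ is positive and $C^q$ near $x$. The functions $f(t,\theta)$ and $v(t,\theta)$ are smooth near $(x,\theta^*)$.
* **(B)** $f(\cdot,\theta^*)$ and $f$ have the same derivatives of orders $0,\dots,p-1$ at $x$.
* **(C)** The Wronskians in $t$ of $v$ and of $\partial f(t,\theta)/\partial\theta$ are nonzero at $(x,\theta^*)$.

Section 6.3 removes the compact support. With primes denoting derivatives in $t$, let $W=\det(v,v',\dots,v^{(p-1)})$. Put $a(\theta)=W'(x,\theta)/\{pW(x,\theta)\}$ for odd $p$, and $a(\theta)=0$ for even $p$. The *population equation* is (1.1) with $F$ in place of $F_n$.

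**Theorem.** *Assume (A)–(C) and let $h\to0$. There is a compact neighbourhood $B$ of $\theta^*$ in which, for small $h$, the population equation has exactly one root $\theta_h$, and $\theta_h\to\theta^*$. Write $f_0=f(\cdot,\theta_h)$.*

*(i) With $b=(f-f_0)^{(q)}+q\,a(\theta_h)(f-f_0)^{(q-1)}$,*

$$f_0(x)=f(x)+\frac{\kappa}{q!}\,h^q\,b(x)+o(h^q). \tag{1.3}$$

*The remainder is $O(h^{q+2})$ if $f$ is $C^{q+2}$ near $x$.*

*(ii) If $nh^{2p-1}\to\infty$, then (1.1) has a root in $B$ with probability tending to one. For any measurable choice $\hat\theta$ of such a root,*

$$(nh)^{1/2}\{\hat f(x)-f_0(x)\}\to_d \mathcal N\{0,\tau^2f(x)\}. \tag{1.4}$$

*For log-linear models $f_{\rm init}(t)\exp\{\theta^Tv(t)\}$, the condition $nh\to\infty$ suffices, with $\hat\theta$ the unique root in $\mathbb R^p$.*

*(iii) Suppose $nh^{2p-1}/\log n\to\infty$. When $B$ contains no root, give $\hat f(x)$ any value bounded by a fixed power of $n$. Then*

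$$\mathrm E\hat f(x)=f_0(x)+o(h^q),\qquad \operatorname{Var}\hat f(x)=\frac{\tau^2f(x)}{nh}-\frac{f(x)^2}{n}+O(h/n). \tag{1.5}$$

*For $p\le2$ the remainder in the mean is $O\{h^4+(nh)^{-1}\}$.*

HJ leave their regularity conditions informal. Condition (B) expresses their requirement that the model can reach $f$, and (C) is what permits their replacement of weights and scores by powers of $z$. They also assume that limits and expectations may be interchanged. Here the moments are derived outright, and the logarithm in (iii) serves only to make the no-root event immaterial. Finally, HJ state limiting normality for general models under $nh\to\infty$ alone. Section 6.2 shows that this is false, and that the bandwidth condition in (ii) cannot be weakened in general.

**1.2. Related work.** HJ begin with M-estimation theory for fixed $h$, and then take the limit of a sandwich matrix whose factors become singular when $p\ge2$. They find the bias by matching powers of $h$ separately for each $p\le4$, going to order $h^6$ for three parameters, and conjecture the pattern for larger $p$. None of these steps is used below.

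Loader (1996) treats log-polynomial models. Park, Kim and Jones (2002) give unified small-bandwidth asymptotics for the wider class of local likelihoods introduced by Eguchi and Copas (1998). Theirs is the closest general treatment, and I claim no priority for the formulae for general $p$. My step-by-step comparison is with HJ only. Strähl, Ziegel and Dümbgen (2020) analyse the multivariate log-quadratic case and relate it to local moment matching. The rescaling in Section 3.4 is of the kind they use.

The $N_j$ are the familiar equivalent kernels of local polynomial fitting; see Lejeune and Sarda (1992) and Ruppert and Wand (1994). The use of Brouwer's theorem for likelihood equations goes back to Aitchison and Silvey (1958), and the leave-one-out step in Section 4.3 is standard in the method of Stein (1972). What this note adds is to build exact kernels from the weights before any approximation is made.

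## 2. Weight functions as kernels

Take $x=0$ and $H=\operatorname{diag}(1,h,\dots,h^{p-1})$. All $O(\cdot)$ bounds have non-random constants and are uniform in $\theta\in B$, $|z|\le1$ and small $h$.

**2.1. Two changes of coordinates.** By (C) and the inverse function theorem, the Taylor coefficients $f^{(j)}(0,\theta)/j!$, $j<p$, are smooth coordinates near $\theta^*$. Reparametrising does not change $\hat f$, so take these as the components of $\theta$. Component $0$ of $\theta$ is then $f(0,\theta)$. Let $B$ be a small closed ball about $\theta^*$ on which $W(0,\theta)\ne0$. By (B),

$$f(t)-f(t,\theta)=P(t)^T(\theta^*-\theta)+r(t,\theta), \tag{2.1}$$

where the Taylor remainder $r$ and its $\theta$-derivatives are $O(|t|^p)$.

Next let $M(\theta)$ be the invertible matrix with columns $v^{(j)}(0,\theta)/j!$, $j<p$. Taylor's theorem gives $M^{-1}v(t,\theta)=P(t)+t^pc(t,\theta)$ with $c$ smooth. So $w(z)=H^{-1}M^{-1}v(hz,\theta)$ has components

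$$w_j(z)=z^j+h^{p-j}z^pc_j(hz,\theta). \tag{2.2}$$

These are smooth in $(z,\theta,h)$ through $h=0$, where $w=P$. Since $\int KPP^T$ is positive definite, $\ell=(\int KwP^T)^{-1}w$ is also smooth through $h=0$. The kernels $L(z,\theta)=K(z)\ell(z)$ satisfy

$$\int LP^T\,dz=I,\qquad L=N+K\cdot O(h). \tag{2.3}$$

**2.2. The leading kernel.** One more term is needed for $L_0$. Write $K^*=KQ$, where $Q$ is an even polynomial of degree less than $p$. Then

$$\ell_0(z)=Q(z)\{1+h\,a(\theta)z\}+O(h^2). \tag{2.4}$$

To prove this, note first that $Q(z)(1+haz)$ is within $O(h^2)$ of the span of the $w_j$. For even $p$ this holds because $a=0$, $\deg Q\le p-2$, and $z^j=w_j+O(h^2)$ for $j\le p-2$. For odd $p$, Cramer's rule gives $c_{p-1}(0,\theta)=W'/(pW)=a$, so

$$z^{p-1}(1+haz)=w_{p-1}+O(h^2),\qquad z^j(1+haz)=w_j+ha\,w_{j+1}+O(h^2)\quad(j<p-1).$$

By (2.3), every $g$ in the span equals $\sum_j(\int z^jKg)\,\ell_j$. The moments of $K^*(z)(1+haz)$ of orders $0,\dots,p-1$ are $1,0,\dots,0$, and (2.4) follows.

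Both (2.3) and (2.4) come from Taylor expansions in $h$ of the smooth function $\ell$. Their $O(\cdot)$ terms therefore keep their orders when differentiated in $z$ or $\theta$.

**2.3. The noise.** For a function $k$, put $Z[k]=\int h^{-1}k(t/h)\,d(F_n-F)(t)$. This is a centred average, with

$$\operatorname{Cov}(Z[k],Z[\bar k])=\frac1{nh}\int k\bar k\,f(hz)\,dz-\frac1n\int kf(hz)\,dz\int\bar kf(hz)\,dz. \tag{2.5}$$

As $K^*$ is even, $\operatorname{Var}Z[K^*]$ has the expansion claimed for $\operatorname{Var}\hat f$ in (1.5). The summands of $(nh)^{1/2}Z[K^*]$ are $O\{(nh)^{-1/2}\}$. By Lindeberg's theorem, $(nh)^{1/2}Z[K^*]$ thus has the limit in (1.4) whenever $nh\to\infty$.

A single variable controls the noise for all $\theta$. Any $C^1$ function satisfies $g(z)=g(0)+\int\operatorname{sgn}(y)g'(y)1\{z/y>1\}\,dy$. Hence

$$|Z[Kg]|\le\{|g(0)|+\sup|g'|\}\,\Delta,\qquad \Delta=|Z[K]|+\int_{-1}^1\big|Z[K1\{z/y>1\}]\big|\,dy. \tag{2.6}$$

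Put $\varepsilon=(nh)^{-1/2}$. Minkowski's inequality and (2.5) give $\|\Delta\|_2=O(\varepsilon)$.

**2.4. The identity.** Multiply (1.1) by the invertible matrix that takes $K(z)v(hz,\theta)$ to $L(z,\theta)$. The result is

$$Z[L(\cdot,\theta)]+\int L(z,\theta)\{f(hz)-f(hz,\theta)\}\,dz=0 .$$

Insert (2.1), and use $P(hz)=HP(z)$ and $\int LP^T=I$. On $B$, the equations (1.1) are then *exactly equivalent* to

$$H(\theta-\theta^*)=Z[L(\cdot,\theta)]+\beta(\theta),\qquad \beta(\theta)=\int L(z,\theta)\,r(hz,\theta)\,dz. \tag{2.7}$$

The non-random function $\beta$ and its derivatives are $O(h^p)$. The population equation is (2.7) with $Z=0$. Component $0$ of (2.7) is (1.2), rearranged.

## 3. Large sample properties

**3.1. Existence.** The roots of (2.7) are the fixed points of the continuous map

$$\theta\mapsto\theta^*+H^{-1}\{Z[L(\cdot,\theta)]+\beta(\theta)\}=\theta^*+O(h^{1-p}\Delta+h).$$

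For a small constant $\delta$, this maps $B$ into itself on the event $G=\{\Delta\le\delta h^{p-1}\}$. Brouwer's theorem then supplies a root. If $nh^{2p-1}\to\infty$, then $\varepsilon=o(h^{p-1})$ and so $\Pr(G)\to1$. The case $Z=0$ gives a population root $\theta_h=\theta^*+O(h)$.

**3.2. Limiting normality.** Let $\hat\theta$ be any root in $B$. Subtracting the population equation from (2.7) gives

$$H(\hat\theta-\theta_h)=Z[L(\cdot,\hat\theta)]+\beta(\hat\theta)-\beta(\theta_h). \tag{3.1}$$

The first term on the right is $Z[N]+O(h\Delta)$, by (2.3) and (2.6). The remaining difference is $O(h^p|\hat\theta-\theta_h|)$, which is at most $O(h)$ times the norm of the left side. So the left side is $O(\Delta)$, and then

$$H(\hat\theta-\theta_h)=Z[N]+O(h\Delta). \tag{3.2}$$

With $Z=0$ the same argument shows that $\theta_h$ is unique. Component $0$ of (3.2) is $\hat f(0)-f_0(0)=Z[K^*]+O(h\Delta)$, which proves (1.4).

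**3.3. The bias.** Component $0$ of the population equation says that $f_0(0)-f(0)=\beta_0(\theta_h)$. Put $m_i=\int z^iL_0\,dz$. If $f$ is $C^s$, expanding $r$ gives

$$f_0(0)-f(0)=\sum_{i=p}^s\frac{h^im_i}{i!}(f-f_0)^{(i)}(0)+o(h^s).$$

By (2.4), $m_q=\kappa+O(h^2)$, and for odd $p$ also $m_{q-1}=ha\kappa+O(h^2)$. Taking $s=q$ proves (1.3).

For the sharper remainder take $s=q+2$. The substitution $(z,h)\mapsto(-z,-h)$ preserves the span of the $w_j$ and the moment conditions that determine $L_0$, so it preserves $L_0$. For fixed $\theta$ and odd $i$, the moment $m_i$ is therefore an odd function of $h$. Thus $m_{q+1}=O(h)$, and the error in $m_{q-1}$ is $O(h^3)$. This completes (i).

**3.4. Log-linear models.** Here $w$ and $L$ do not depend on $\theta$. The members of the model can be written $f_0(hz)\exp\{s^Tw(z)\}$ with $s\in\mathbb R^p$. Since $f_0$ solves the population equation, (1.1) becomes

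$$Z[L]=\int L(z)f_0(hz)\{e^{s^Tw(z)}-1\}\,dz=f(0)s+R(s).$$

By (2.2) and (2.3), $R(s)=O(h|s|+|s|^2)$ for small $s$. When $h$ and $\Delta$ are small, the map $s\mapsto\{Z[L]-R(s)\}/f(0)$ sends the ball $|s|\le2|Z[L]|/f(0)$ into itself, and so has a fixed point $\hat s$. This is the only root, because the left side of (1.1) is the gradient of a strictly concave function of the natural parameter. As $w(0)=P(0)$,

$$\hat f(0)=f_0(0)e^{\hat s_0}=f_0(0)+Z[K^*]+O(h\Delta+\Delta^2).$$

This gives (1.4) under $nh\to\infty$ alone, and completes (ii).

## 4. The mean and the variance

Assume the conditions of (iii). Call a random variable *negligible* if its $L_2$ norm is $O(h^2\varepsilon)$. Such a variable is harmless in (1.5), because

$$h^2\varepsilon=o(h^{p+1}),\qquad h^2\varepsilon\le h^4+(nh)^{-1},\qquad h^2\varepsilon^2=h/n .$$

**4.1. One more term.** Bernstein's inequality in moment form says that independent centred variables with $|Y_i|\le y$ satisfy $\|\sum Y_i\|_m\le C\{(m\sum \mathrm EY_i^2)^{1/2}+my\}$ for $m\ge2$, with $C$ universal (Boucheron, Lugosi and Massart, 2013, Theorems 2.3 and 2.10). With Minkowski's inequality it gives $\|\Delta\|_m=O(m^{1/2}\varepsilon)$ for $2\le m\le nh$.

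Markov's inequality with $m=\log n$ now shows that $\Pr(G^c)$ decreases faster than every power of $n$. All variables below are bounded by a power of $n$, so their restrictions to $G^c$ are negligible.

On $G$, (2.4) and component $0$ of (3.1) give

$$\hat f(0)-f_0(0)=Z[K^*]+h\,a(\hat\theta)Z[zK^*]+\beta_0(\hat\theta)-\beta_0(\theta_h)+O(h^2\Delta). \tag{4.1}$$

For even $p$ the second term vanishes. For odd $p$, both $m_p$ and $\partial L_0/\partial\theta$ are $O(h)$. Hence $\partial\beta_0/\partial\theta=O(h^{p+1})$, and (3.2) shows that $\beta_0(\hat\theta)-\beta_0(\theta_h)=O(h^2\Delta)$.

Next replace $\hat\theta$ by an explicit approximation. Put $U=h^{1-p}Z[N_{p-1}]$ and $\theta(u)=\theta_h+(0,\dots,0,\chi(u))^T$. Here $\chi$ is a fixed smooth function of compact support, equal to $u$ near zero, and small enough to keep $\theta(u)$ in $B$. If $\delta$ is small, (3.2) gives $\hat\theta=\theta(U)+O(h^{2-p}\Delta)$ on $G$. Since $\Delta=O(h^{p-1})$ there, substituting in (4.1) costs $O(h^2\Delta)$. Thus

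$$\hat f(0)-f_0(0)=Z[K^*]+T+\text{negligible},\qquad 
T=\begin{cases}h\,a(\theta(U))\,Z[zK^*],&p\text{ odd},\\ \beta_0(\theta(U))-\beta_0(\theta_h),&p\text{ even}.\end{cases}$$

In both cases $T=O(h\Delta)$, so $\operatorname{Var}T=O(h/n)$. It remains to bound $\mathrm ET$ and to show that $\operatorname{Cov}(Z[K^*],T)=O(h/n)$.

**4.2. Odd numbers of parameters.** Condition on $|X_1|,\dots,|X_n|$. This fixes $Z[K^*]$ and $U$, whose kernels are even. The conditional mean of $Z[zK^*]$ is $Z[k]$, where

$$k(z)=zK^*(z)\,\frac{f(hz)-f(-hz)}{f(hz)+f(-hz)}=O(h).$$

By (2.5), the conditional mean of $T$ is negligible. Hence $\mathrm ET=O(h^2\varepsilon)$ and $\operatorname{Cov}(Z[K^*],T)=O(h/n)$.

**4.3. Even numbers of parameters.** Now $T=h^p\gamma(U)$, where $\gamma(0)=0$ and $\gamma',\gamma''$ are bounded uniformly in $h$. Since $\mathrm EU=0$,

$$\mathrm ET=O(h^p\,\mathrm EU^2)=O(h^{2-p}\varepsilon^2).$$

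This is $o(h^p)$, and it is $O\{(nh)^{-1}\}$ when $p=2$.

Write $Z[K^*]=\sum Y_i$ and $U=\sum U_i$, with $Y_i$ and $U_i$ the centred contributions of $X_i$. As $U-U_1$ is independent of $X_1$,

$$\begin{aligned}\operatorname{Cov}(Z[K^*],\gamma(U))&=n\,\mathrm E\big[Y_1\{\gamma(U)-\gamma(U-U_1)\}\big]\\&=\operatorname{Cov}(Z[K^*],U)\,\mathrm E\gamma'(U-U_1)+O(n\,\mathrm E|Y_1|U_1^2).\end{aligned}$$

The product $K^*N_{p-1}$ is odd, so (2.5) makes the first term $O(h^{1-p}/n)$. The second is $O\{h^{2-2p}(nh)^{-2}\}$. Multiplying by $h^p$,

$$\operatorname{Cov}(Z[K^*],T)=O\big[(h/n)\{1+(nh^{p+1})^{-1}\}\big]=O(h/n),$$

because $p+1\le2p-1$. This proves (iii), and with it the theorem. ∎

## 5. Special cases

Write $k_j=\int z^jK$ and $g=f-f_0$.

**5.1. One and two parameters.** Here $K^*=K$, $\kappa=k_2$ and $\tau^2=\int K^2$. The bias factor is $b=g''+2(v'/v)g'$ for $p=1$, and $b=g''$ for $p=2$. The theorem gives formulae (3.7), (3.8), (4.1) and (4.5) of HJ.

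**5.2. Three or more parameters.** For $p=3$ and $p=4$,

$$K^*(z)=\frac{k_4-k_2z^2}{k_4-k_2^2}K(z),\qquad \kappa=-\frac{k_2k_6-k_4^2}{k_4-k_2^2}.$$

The bias factors are $g^{(4)}+\frac43(W'/W)g'''$ and $g^{(4)}$ respectively. This gives (4.2), (4.3) and (4.6) of HJ, since their constant $A$ equals $-W'/W$ by Cramer's rule. For every $p$, the constant $\tau^2$ is the sandwich constant in their (4.4) and (8.3). For $p\ge5$ the theorem confirms the pattern they conjectured.

**5.3. The running normal.** Let the model be $\sigma^{-1}\phi(y)$ with $y=(t-\mu)/\sigma$. Condition (B) amounts to $y/\phi(y)=-f'(x)/f(x)^2$ and $\sigma=\phi(y)/f(x)$ at $t=x$, and these always have a unique solution. The scores $y/\sigma$ and $(y^2-1)/\sigma$ have Wronskian $(1+y^2)/\sigma^3>0$. So (C) holds both for local likelihood and for the weights $1$ and $t-x$.

## 6. Further results and remarks

**6.1. Conditions (B) and (C).** Condition (B) is forced once the best local parameter has a regular limit. Suppose population roots $\theta_h$ converge to a point at which (A) and (C) hold. Then (2.1) and (2.7) remain valid with $\theta^*$ read as the vector of Taylor coefficients of $f$. They show that $\theta_h$ is within $O(h)$ of that vector, which is (B).

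Condition (C) cannot be dropped. At $x=0$, the two-parameter model $\theta_0+\theta_1t^2$ with weights $1$ and $t^2$ yields the kernel estimator with the fourth order kernel of Section 5.2. Its variance constant is that kernel's, rather than $\int K^2$.

**6.2. The bandwidth.** Let $f$ be constant near $x=0$, and let $nh\to\infty$. Then $(nh^{2p-1})^{1/2}U$ has a nondegenerate normal limit. For the model $\theta^TP(t)$ with weights $P(t)$, the last component of the root is $U$. If the model confines that component to a bounded interval, a root exists with probability tending to one only when $nh^{2p-1}\to\infty$.

Assuming that a unique root exists does not remove the difficulty. For the model $\theta_0+\theta_1t+\theta_1^mt^2$ with weights $1$ and $t$, there is always exactly one root, and

$$\hat f(0)=\tilde f(0)-k_2h^2U^m .$$

With $m=4$ and $h=n^{-1/2}$ the last term has a nondegenerate limit. So $\hat f(0)$ is inconsistent, although $nh\to\infty$.

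With $m=2$ the bias has exact order $(nh)^{-1}$. That term in (iii), which agrees with Section 3.2 of HJ, therefore cannot be replaced by the $n^{-1}$ printed in their introduction.

**6.3. Kernels with unbounded support.** Suppose $K(z)=O(e^{-c|z|^\alpha})$ for some $c,\alpha>0$, as for the normal kernel. Suppose also that $f$ is bounded, and that $v$ and the model are smooth on $\mathbb R\times B$, with the functions and each of their derivatives $O(e^{C|t|^\alpha})$.

Since $t=hz$, every bound above on a function of $z$ gains at most a factor $e^{\eta|z|^\alpha}$, for any fixed $\eta>0$ and small $h$. The kernel absorbs this factor in all integrals. In the definition of $\Delta$, integrate over the whole line with weight $e^{c|y|^\alpha/4}$. The moment bounds on $\Delta$ persist, because

$$K(z)1\{z/y>1\}=O\big(e^{-c|y|^\alpha/2}e^{-c|z|^\alpha/2}\big).$$

The proof is otherwise unchanged, except that Section 3.4 needs $w(z)=O(1+|z|^\alpha)$ to keep its integrals finite. This holds for the normal kernel with log-polynomial models of degree at most two.

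**6.4. Boundaries.** Let the support be $[0,\infty)$ and $x=\lambda h$ with $0\le\lambda<1$, and let the conditions hold one-sidedly at zero. The kernel is in effect $K(z)1\{z\ge-\lambda\}$. Symmetry was not used for (2.3), (2.7) or (3.2), and their constants are uniform in $x$ near zero. With $K^*$ formed from the truncated kernel, they give the normal limit with variance $\tau^2f(0)$, and

$$f_0(x)-f(x)=\frac{h^p}{p!}(f-f_0)^{(p)}(x)\int z^pK^*\,dz+o(h^p).$$

For $p=1,2$ these are the asymptotic biases and variances in Section 6 of HJ. Their multivariate extension is not considered here.

## 7. Conclusions

Over a short window, $p$ weight functions with nonzero Wronskian can be recombined into $p$ kernels that extract the first $p$ Taylor coefficients of a function. A regular $p$-parameter model can be indexed by those same coefficients. In these coordinates the estimating equations take the nearly solved form (2.7). The model enters that identity through a Taylor remainder, which explains why it affects the leading bias but not the leading variance.
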